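\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\C{\mathbb C}\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\Q{\mathbb Q}

\title[Conjugate phase retrieval in several variables]{Conjugate phase retrieval in a multivariate shift-invariant space: Hermite sampling, tilings and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\phi$ be a real-valued, continuous, compactly supported function on $\R^n$ with locally linearly independent shifts. A real function in the shift-invariant space $\mathcal S(\phi)$ is known to be phase retrievable exactly when a graph on its coefficients is connected. We study complex functions, which are to be determined up to a unimodular constant and conjugation. If $\phi$ is $C^1$ on a dense open set, we characterize the functions determined by phaseless Hermite samples on a suitable set of finite density. When the cycles of the graph are generated by triangles, the condition is that all real projections be phase retrievable.

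The main result is that no effective criterion exists in general. For $n\ge2$ and every generator as in the first sentence whose shifts have a connected overlap graph, the solutions of an equation $|f|=F$ with periodic $F$ can realize the tilings by any set of Wang tiles that tiles the plane. Hence conjugate phase retrievability is undecidable for periodic functions with coefficients in a fixed finite set, and it is coNP-hard for compactly supported ones. Moreover, some periodic modulus has solutions but no periodic or computable one. In one variable, undecidability is proved for a specific smooth generator whose shifts are linearly independent, but not locally so.
\end{abstract}

\maketitle

{\bf Keywords} conjugate phase retrieval; shift-invariant space; Hermite sampling; Wang tiles; undecidability.

\section{Introduction}
This paper asks which functions in the complex shift-invariant space
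\begin{equation}\label{sis}
\mathcal S(\phi):=\Big\{\sum_{k\in\Z^n}c_k\phi_k,\ c_k\in\C\Big\},\qquad \phi_k:=\phi(\cdot-k),
\end{equation}
are determined by their magnitudes, possibly together with those of their first derivatives. The generator $\phi$ is always a nonzero, real-valued, continuous function on $\R^n$ with compact support. We call $g$ \emph{congruent} to $f$ if $g=\xi f$ or $g=\xi\bar f$ for some $\xi$ in the unit circle $\T$. A function $f\in\mathcal S(\phi)$ is \emph{conjugate phase retrievable} if every $g\in\mathcal S(\phi)$ with $|g|=|f|$ is congruent to $f$.

Phase retrieval was formulated for frames in \cite{BCE}. Its conjugate form has been studied for real frames \cite{EL}, for entire and bandlimited functions \cite{McD,LLW}, and for the Gaussian generator \cite{CC}. It is the planar case of the vector-valued phase retrieval of Chen, Cheng and Sun \cite{CCS}. They proved that the \emph{real projections} $\Im(\bar\xi f)$, $\xi\in\T$, of a conjugate phase retrievable function are phase retrievable, that is, determined up to a sign among real functions. They also proved the converse for the hat function.

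For real functions the question has a simple answer in any number of variables \cite{CCSW,CJS}. We say that $\phi$ is \emph{locally linearly independent} if, for every open ball $B$, the shifts that do not vanish identically on $B$ are linearly independent on $B$. Tensor-product B-splines and box splines with unimodular direction sets have this property \cite{DM,Jia}. Two indices $j,k$ \emph{overlap} if $\phi_j\phi_k\not\equiv0$, and the \emph{overlap graph} joins distinct overlapping points of $\Z^n$. For $f=\sum c_k\phi_k$, let $G_f$ be its subgraph induced on $\{k:c_k\ne0\}$. Cheng, Jiang and Sun \cite{CJS} proved that, for a locally linearly independent generator, a real function $f$ is phase retrievable if and only if $G_f$ is connected.

For complex functions of one variable, Chen and Wang \cite{CW} gave a characterization under the hypothesis of local conjugate phase retrieval on unit intervals. They propagate phase and conjugation from one interval to the next. Sufficient conditions of the same type for signals on graphs appear in \cite{CCS,CWX}. In several variables the propagation can return to its starting point. In Section \ref{cpr.sec} we describe all ways of joining the local solutions, see Theorem \ref{global.thm}. If $G_f$ has no holes, they can be joined in only one way exactly when the graphs of all real projections are connected, see Theorem \ref{projection.thm}.

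Hermite samples were used in \cite{CW} to obtain local solutions for B-splines and for generators with a spanning property. In Section \ref{hermite.sec} we show that they do so for every locally linearly independent generator that is $C^1$ on a dense open set, in every dimension, see Theorem \ref{hermite.thm}.

Section \ref{universal.sec} contains the main result. Let $n\ge2$, and let $\phi$ be any locally linearly independent generator with a connected overlap graph. We show that the equation $|f|=F$ in $\mathcal S(\phi)$ can express the three-coloring of any planar map, and hence the tilings by Wang tiles, see Theorem \ref{universal.thm}. So no algorithm decides whether a periodic function is conjugate phase retrievable, although its modulus is known everywhere, see Corollary \ref{undecidable.cor}. For $n=1$ the same conclusion holds for a particular generator without local linear independence, see Theorem \ref{line.thm}.

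Related hardness results are known for finite problems: unique realization of weighted graphs \cite{Saxe}, completion of Gram matrices of rank two \cite{ELV}, and real phase retrieval from very few measurements \cite{FMNW}. On the combinatorial side we build on the hardness of planar three-coloring \cite{GJS}, on Barbanchon's solution-preserving reductions to it \cite{Barb}, and on Burr's use of tilings for coloring periodic graphs \cite{Burr}. The step that brings these ideas into $\mathcal S(\phi)$ is Lemma \ref{block.lem}. It uses prescribed zeros to produce the same nearest-neighbor problem on $\Z^n$ for all generators in the above class.

\section{Global and local conjugate phase retrieval in a multivariate shift-invariant space}\label{cpr.sec}

In this section we only assume that the coefficients in \eqref{sis} are unique. We say that $g=\sum d_k\phi_k$ is \emph{locally congruent} to $f=\sum c_k\phi_k$, and write $g\sim f$, if
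\begin{equation}\label{gram}
\Re(d_j\overline{d_k})=\Re(c_j\overline{c_k})\quad\text{for all overlapping }j,k,\text{ including }j=k.
\end{equation}
We call $f$ \emph{rigid} if every $g\sim f$ is congruent to $f$.

Since $|f|^2=\sum_{j,k}\Re(c_j\overline{c_k})\phi_j\phi_k$, the relation $g\sim f$ implies $|g|=|f|$. Thus a conjugate phase retrievable function is rigid. The two notions coincide if $|g|=|f|$ implies $g\sim f$. This is so when $\mathcal S(\phi)$ is locally conjugate phase retrievable on the unit intervals in the sense of \cite{CW} and the shifts are linearly independent on them. It is also so for the piecewise linear Courant element, because products of barycentric coordinates are linearly independent.

For an oriented edge $(j,k)$ of $G_f$, put
\[
\eta_f(j,k):=\frac{c_k\overline{c_j}}{|c_kc_j|}\in\T.
\]
The edge is \emph{flat} if $\eta_f(j,k)=\pm1$, and \emph{twisted} otherwise. Consider the equivalence relation on twisted edges generated by lying in a common triangle of $G_f$. Its classes are called \emph{plates}. The \emph{holonomy} of a plate $P$ along a closed walk $\gamma=(k_0,\dots,k_m)$ is
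\[
h_P(\gamma):=\prod_{s:\ \{k_{s-1},k_s\}\in P}\eta_f(k_{s-1},k_s)^2 .
\]
A set $\mathcal Q$ of plates is \emph{balanced} if $\prod_{P\in\mathcal Q}h_P(\gamma)=1$ for every closed walk $\gamma$. The product of $\eta_f$ along a closed walk is $1$, so the empty set and the set of all plates are balanced.

\begin{theorem}\label{global.thm}
A nonzero $f\in\mathcal S(\phi)$ is rigid if and only if $G_f$ is connected and the only balanced sets are the empty set and the set of all plates.

More precisely, let $G_f$ be connected. Then the functions $g\sim f$, taken up to a unimodular constant, correspond bijectively to the balanced sets, and conjugation corresponds to taking complements.
\end{theorem}

Similar two-colorings of edges, constant on triangles and constrained on cycles, occur in the study of flexible planar frameworks \cite{GLS}.

We say that $G_f$ \emph{has no holes} if every closed walk, viewed as a formal sum of oriented edges, is an integer combination of triangles. The empty graph counts as connected.

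\begin{theorem}\label{projection.thm}
Let $f\in\mathcal S(\phi)$ be nonzero, and assume that $G_f$ has no holes. Then every set of plates is balanced, and the following are equivalent.
\begin{itemize}
\item[i)] $f$ is rigid.
\item[ii)] The graph $G_{\Im(\bar\xi f)}$ is connected for every $\xi\in\T$.
\item[iii)] $G_f$ is connected and has at most one plate.
\end{itemize}
\end{theorem}

For a locally linearly independent generator, ii) says by \cite{CJS} that all real projections of $f$ are phase retrievable. The absence of holes is easy to check in two situations.

\begin{proposition}\label{holes.prop}
The graph $G_f$ has no holes in either of the following cases.
\begin{itemize}
\item[i)] $n=1$, and for some $L$ the indices $j,k$ overlap exactly when $|j-k|<L$.
\item[ii)] The sets $U_k=\{x:\phi_k(x)\ne0\}$ are connected, and $\Omega_f=\bigcup_{c_k\ne0}U_k$ is simply connected.
\end{itemize}
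\end{proposition}

Case i) includes the univariate B-splines of \cite{CW}. If $U_0$ is connected, case ii) includes every function without zeros.

\begin{proof}[Proof of Theorem \ref{global.thm}]
Suppose that $j,k$ lie in different components of $G_f$. Multiplying the coefficients on the component of $j$ by a suitable $\xi\in\T$ preserves \eqref{gram} and changes $\Re(c_j\overline{c_k})$. Hence $f$ is not rigid.

Let $G_f$ be connected. Condition \eqref{gram} says that $|d_k|=|c_k|$ for all $k$ and that $\eta_g=\eta_f^{\pm1}$ on each edge. On a triangle, the coefficients of $f$ and $g$ have the same Gram matrix as vectors in $\R^2$, so they differ by a rotation or a reflection. Therefore the twisted edges with $\eta_g=\eta_f^{-1}$ form the union of a set $\mathcal Q$ of plates.

Now take any set $\mathcal Q$ of plates, and let $\eta$ be obtained from $\eta_f$ by inversion on these plates. The product of $\eta$ along a closed walk $\gamma$ equals $\prod_{P\in\mathcal Q}h_P(\gamma)^{-1}$. Hence $\eta=\eta_g$ for some $g\sim f$ if and only if $\mathcal Q$ is balanced. By connectedness, $g$ is then unique up to a unimodular constant. Finally, $\eta_{\bar g}=\eta_g^{-1}$.
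\end{proof}

\begin{proof}[Proof of Theorem \ref{projection.thm}]
The twisted edges of a triangle belong to one plate, and $\eta_f^2=1$ on flat edges. So each $h_P$ equals $1$ on triangles, and therefore on all closed walks.

i)$\Rightarrow$ii). Suppose that the graph of $v=\Im(\bar\xi f)$ is disconnected. Change the signs of the coefficients $v_k$ on one component, and keep $\Re(\bar\xi f)$. This preserves \eqref{gram}. For $j$ in that component and $k$ in another, it changes $\Re(c_j\overline{c_k})$ by $-2v_jv_k\ne0$. Thus $f$ is not rigid.

ii)$\Rightarrow$iii). For all but countably many $\xi$ we have $G_{\Im(\bar\xi f)}=G_f$, so $G_f$ is connected. Call a component of the spanning subgraph of flat edges a \emph{hinge}. It may be a single vertex. On a hinge $C$ all coefficients lie on one line $\xi\R$. Every edge leaving $C$ is twisted, and ends at a vertex of $G_{\Im(\bar\xi f)}$.

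Suppose that there are at least two plates. By connectedness, some hinge $C$ is left by edges $(a,a')\in P$ and $(b,b')\in P'$ with $P\ne P'$. By ii), there is a walk from $a'$ to $b'$ that avoids $C$. Together with these two edges and a walk in $C$ from $b$ to $a$, it forms a closed walk $\gamma$.

For any closed walk, subtract the number of times it enters $C$ through an edge of $P$ from the number of times it leaves $C$ through such an edge. This count is additive and equals $1$ for $\gamma$. It equals $0$ for a triangle, since the edges through which a triangle enters and leaves $C$ belong to the same plate. This contradicts the absence of holes.

iii)$\Rightarrow$i) follows from Theorem \ref{global.thm}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{holes.prop}]
i) In a closed walk, the two neighbors of an occurrence of the largest vertex are equal or adjacent. Removing that occurrence shortens the walk and changes it by at most one triangle.

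ii) Given a closed walk $(k_0,\dots,k_m)$, choose a loop made of consecutive arcs in $U_{k_0},\dots,U_{k_{m-1}}$. Extend it to a continuous map of a disc into $\Omega_f$. In a sufficiently fine triangulation of the disc, each vertex can be labeled by a vertex $k$ of $G_f$ such that its star is mapped into $U_k$. On the boundary we may use the indices of the arcs. The labels of each small triangle are pairwise equal or adjacent, and the sum of the labeled triangles is the given walk.
\end{proof}

\section{Conjugate phaseless Hermite sampling and reconstruction in several variables}\label{hermite.sec}

\subsection{Conjugate phaseless Hermite sampling in $\mathcal S(\phi)$}
Assume that $\phi$ is $C^1$ on a dense open set. Let $O$ be the dense open subset of $(0,1)^n$ consisting of the points near which all shifts are $C^1$. Let $\kappa$ be the number of shifts that do not vanish identically on $(0,1)^n$. Fix vectors $v_1,\dots,v_{2n-1}\in\R^n$, any $n$ of which are linearly independent. Write $\partial_l$ for the derivative in the direction $v_l$, and put $\partial_0f=f$.

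\begin{theorem}\label{hermite.thm}
Let $\phi$ be locally linearly independent and $C^1$ on a dense open set. There are sets $\Gamma_0,\dots,\Gamma_{2n-1}\subset O$, with at most $\kappa(\kappa+1)/2$ points in total, such that $f,g\in\mathcal S(\phi)$ satisfy
\begin{equation}\label{samples}
|\partial_lg(x)|=|\partial_lf(x)|,\qquad x\in\Gamma_l+\Z^n,\quad 0\le l\le 2n-1,
\end{equation}
if and only if $g\sim f$. Thus the functions determined up to congruence by these samples are exactly the rigid ones.
\end{theorem}

For $n=1$, this replaces the spanning hypothesis of \cite[Theorem 3.5]{CW} by linear independence on all intervals. For univariate B-splines of order $N\ge5$, the density $4N-6$ of \cite{CW} is smaller than our general bound. The proof uses the polar form of $|f'|$, as in \cite{McD,LLW}, and the complement property of \cite{BCE}.

\begin{proof}
Let $\Phi$ be the vector of the $\kappa$ shifts that do not vanish identically on $(0,1)^n$. From the symmetric matrices $\partial_l\Phi(x)\partial_l\Phi(x)^T$, with $x\in O$ and $0\le l\le2n-1$, select a basis of their span. This defines the sets $\Gamma_l$. Since $|\partial_lf|^2$ depends linearly on these matrices, \eqref{samples} implies the same equalities on all of $O+\Z^n$.

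Assume \eqref{samples}, and let $j,k$ overlap. Choose a ball $B\subset O+\Z^n$ on which $\phi_j\phi_k$ has no zeros. If $f$ vanishes on $B$, so does $g$, and then $c_j=c_k=d_j=d_k=0$. Otherwise, after shrinking $B$, write $f=re^{i\alpha}$ and $g=re^{i\beta}$ with real $C^1$ functions $r>0,\alpha,\beta$. From $|\partial_lf|^2=(\partial_lr)^2+r^2(\partial_l\alpha)^2$ we get
\[
\partial_l(\beta-\alpha)\,\partial_l(\beta+\alpha)=0,\qquad 1\le l\le2n-1 .
\]
At each point one of the factors vanishes for $n$ values of $l$, so one of the gradients $\nabla(\beta\pm\alpha)$ is zero there. By continuity, one of them vanishes on a ball $B'\subset B$. On $B'$ we have $g=\xi f$ or $g=\xi\bar f$ with $\xi\in\T$. By local linear independence the same relation holds between $(d_j,d_k)$ and $(c_j,c_k)$. This proves \eqref{gram}.

Conversely, $|\partial_lf|^2=\sum\Re(c_j\overline{c_k})\partial_l\phi_j\partial_l\phi_k$. If $\partial_l\phi_j\partial_l\phi_k\ne0$ at a point of $O+\Z^n$, then both shifts have nowhere dense zero sets near that point, so $j,k$ overlap. Hence \eqref{gram} implies \eqref{samples}.
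\end{proof}

\begin{example}
The derivatives are needed even in the absence of holes. Let $\phi(x,y)=B_N(x)B_N(y)$, where $B_N$ is the B-spline of order $N\ge2$. Let $c_{(j,k)}=e^{i(j\alpha+k\beta)}$, where $\alpha,\beta,\pi$ are rationally independent. Then $\Omega_f=\R^2$, and the graph of each real projection omits at most one point of $\Z^2$. So $f$ is rigid. However, $f(x,y)=a(x)b(y)$ has the same modulus as the incongruent function $a(x)\overline{b(y)}$.
\end{example}

\begin{example}
If $\mathcal S(\phi)$ contains the quadratic polynomials, then $2n-2$ directions do not force local congruence. Indeed, there are nonzero real linear forms $\ell_1,\ell_2$ such that each direction is annihilated by one of them. The functions $(\ell_1+i)(\ell_2\pm i)$ then have the same phaseless Hermite data. They are not congruent on any ball, whereas \eqref{gram} gives congruence on a ball where each shift is either identically zero or nowhere zero.
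\end{example}

\subsection{A reconstruction algorithm}
The proof of Theorem \ref{hermite.thm} is local. The samples in one unit cube give a system of quadratic equations of fixed size, and any solution of it yields $\Re(c_j\overline{c_k})$ for the pairs that overlap in that cube. From these numbers a nonzero function with finite connected graph $G_f$ is treated as follows.
\begin{itemize}
\item[1)] Find $G_f$, the moduli $|c_k|$, the values of $\eta_f$ on flat edges, and the plates.
\item[2)] In each plate choose one edge and one of the two possible values of $\eta$ on it. Extend $\eta$ over the plate through triangles. This is possible because the coefficients at the ends of a twisted edge form a basis of $\R^2$.
\item[3)] Fix the phase at one vertex and multiply by $\eta$ along a spanning tree.
\end{itemize}
For fixed $\phi$, these steps take a number of operations linear in the size of $G_f$. If $G_f$ has no holes, the output is locally congruent to $f$ by Theorem \ref{projection.thm}. If $f$ is also rigid, the output is congruent to $f$.

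\section{Universality and undecidability of conjugate phase retrieval}\label{universal.sec}

\subsection{Conjugate phase retrieval and tilings}
In this subsection we assume that
\begin{equation}\label{assump}
n\ge2,\ \phi\text{ is locally linearly independent, and the overlap graph is connected.}
\end{equation}
The last condition holds whenever the shifts have no common zero, since $\R^n$ is connected. Thus \eqref{assump} covers all continuous tensor-product B-splines and unimodular box splines in at least two variables.

A set of \emph{Wang tiles} is a finite set $T$ of quadruples of labels. A \emph{tiling} is a labeling of the edges of the unit square grid in the plane such that the four labels around each square, read in a fixed order, form a member of $T$.

\begin{theorem}\label{universal.thm}
Assume \eqref{assump}, and let $T$ admit a tiling. Then there are a positive integer $m$ and an $m\Z^n$-periodic continuous function $F\ge0$ such that the congruence classes of solutions of
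\[
|g|=F,\qquad g\in\mathcal S(\phi),
\]
correspond bijectively to the tilings by $T$. Translations by $me_1$ and $me_2$ correspond to the two shifts of tilings. Any two solutions are locally congruent.
\end{theorem}

In the next statement a function is given by the array of its coefficients on a period box, or on a box containing all nonzero coefficients. The entries are symbols from a finite set, so $\phi$ need not be computable.

\begin{corollary}\label{undecidable.cor}
Assume \eqref{assump}. There is a finite set $\mathcal A\subset\C$, depending only on $\phi$, such that the following hold.
\begin{itemize}
\item[i)] No algorithm decides whether a function with periodic coefficients in $\mathcal A$ is conjugate phase retrievable.
\item[ii)] There is a periodic $F$ such that $|g|=F$ has solutions in $\mathcal S(\phi)$, but no solution has computable coefficients, and none is invariant under a subgroup of finite index in $\Z^n$.
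\item[iii)] For compactly supported functions with coefficients in $\mathcal A$, deciding conjugate phase retrievability is {\rm coNP}-hard. Unless ${\rm NP}={\rm RP}$, no polynomial-time algorithm recovers all conjugate phase retrievable ones, up to congruence, from the numbers in \eqref{gram}.
\end{itemize}
Statements i) and iii) remain true with ``rigid'' in place of ``conjugate phase retrievable''.
\end{corollary}

So the Hermite samples of Section \ref{hermite.sec} do not remove the difficulty, and the condition in Theorem \ref{global.thm} has no effective equivalent. To prove these results, we need two lemmas. Two points of $\Z^n$ are called \emph{neighbors} if their Euclidean distance is $1$.

\begin{lemma}\label{block.lem}
Assume \eqref{assump}. There are a positive integer $M$ and a nonzero real function $\psi=\sum_{k\in\{0,\dots,M-1\}^n}a_k\phi_k$ with the following property. Put $\psi_p=\psi(\cdot-Mp)$, and let $f=\sum_{p\in\Z^n}z_p\psi_p$ with arbitrary $z_p\in\C$. Then $g\in\mathcal S(\phi)$ satisfies $|g|=|f|$ if and only if $g=\sum_pw_p\psi_p$, where
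\begin{equation}\label{grid}
|w_p|=|z_p|\ \text{ for all }p,\qquad \Re(w_p\overline{w_q})=\Re(z_p\overline{z_q})\ \text{ for all neighbors }p,q.
\end{equation}
In that case $g\sim f$.
\end{lemma}

A \emph{coloring} of a graph is a map from its vertices to $\Z_3$ that gives different values to adjacent vertices. A \emph{periodic} plane graph is a $\Z^2$-invariant polygonal plane graph with finitely many orbits of vertices and edges.

\begin{lemma}\label{color.lem}
From a nonempty set $T$ of Wang tiles one can compute a connected periodic plane graph whose colorings, up to permutation of the colors, correspond bijectively to the tilings by $T$. The correspondence commutes with $\Z^2$ and is computable in both directions.

Likewise, from a Boolean circuit in which all inputs and gates are joined to the output, one can compute a finite connected plane graph whose colorings, up to permutation, correspond bijectively to the satisfying inputs. Here the graph and the correspondence are computable in polynomial time.
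\end{lemma}

The finite statement is essentially due to Barbanchon \cite{Barb}. We give a proof below that covers both cases.

\begin{proof}[Proof of Theorem \ref{universal.thm}]
A \emph{model} of a connected graph $G$ is a family of disjoint nonempty sets $V_v\subset\Z^n$, one for each vertex, with two properties. Each $V_v$ is connected under the neighbor relation. For $u\ne v$, a point of $V_u$ has a neighbor in $V_v$ exactly when $uv$ is an edge.

Given a model, put $\Psi_v=\sum_{p\in V_v}\psi_p$ and $\omega=e^{2\pi i/3}$. For a coloring $\chi$, define
\[
f_\chi=\sum_v\omega^{\chi(v)}\Psi_v .
\]
For this function, \eqref{grid} says the following. The sequence $w$ vanishes outside the sets $V_v$, it is a unimodular constant on each of them, and the constants of adjacent vertices have ratio $\omega^{\pm1}$. Since $G$ is connected, Lemma \ref{block.lem} gives
\begin{equation}\label{fiber}
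\{g\in\mathcal S(\phi):|g|=|f_\chi|\}=\{\xi f_{\chi'}:\ \xi\in\T,\ \chi'\text{ a coloring of }G\},
\end{equation}
and all these functions are locally congruent. Two functions $f_\chi,f_{\chi'}$ are congruent exactly when $\chi'=\pm\chi+\text{const}$. These six maps are all the permutations of $\Z_3$. So the congruence classes in \eqref{fiber} are the colorings up to permutation.

Let $G$ be the periodic graph of Lemma \ref{color.lem}. Redraw it periodically, with vertices as disjoint axis-parallel squares and edges as disjoint rectilinear arcs, all with rational corners. Dilate by an integer $m_0$ so that all corners are lattice points and disjoint pieces are at distance at least $2$. Assign to each vertex the lattice points of its square, and assign the remaining lattice points of each arc to one of its ends, periodically. Taking products with $\Z^{n-2}$ gives a model.

Put $m=m_0M$ and $F=|f_\chi|$ for any coloring $\chi$. Translation by $m\Z^n$ permutes the functions $f_{\chi'}$ by shifting the colorings. Hence $F$ is periodic by \eqref{fiber}, and Lemma \ref{color.lem} gives the bijection.
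\end{proof}

\begin{proof}[Proof of Corollary \ref{undecidable.cor}]
Let $\mathcal A$ consist of $0$ and the numbers $a_k\omega^j$.

i) Berger \cite{Berger} proved that no algorithm decides whether a set $T$ of Wang tiles admits a tiling. Add to $T$ one tile that carries a new label on all four sides. The tilings by the enlarged set are the constant tiling by the new tile and the tilings by $T$. From the constant tiling we compute a function $f_\chi$ with periodic coefficients in $\mathcal A$. By Theorem \ref{universal.thm}, it is conjugate phase retrievable if and only if $T$ admits no tiling.

ii) Myers \cite{Myers} constructed a set $T$ that admits tilings but no computable tiling. Take the corresponding $F$. The colors of a solution $\xi f_\chi$ can be read, up to permutation, from approximate values of its coefficients. So computable coefficients would give a computable tiling. Invariance under a subgroup of finite index would give a doubly periodic tiling, which is also computable.

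iii) A finite planar graph can be drawn in polynomial time on a grid of polynomial size, with vertices as horizontal segments and edges as vertical segments \cite{TT}. A dilation by $3$ gives a model in $\Z^2\times\{0\}$.

For a circuit $C(x)$, the circuit $(y\wedge C(x))\vee(\neg y\wedge[x=0])$ has the known satisfying input $(x,y)=0$. This input is the only one exactly when $C$ is unsatisfiable. Now Lemma \ref{color.lem} and \eqref{fiber} give coNP-hardness.

The numbers in \eqref{gram} for $f_\chi$ depend only on the model and not on $\chi$. A polynomial-time recovery algorithm would therefore find the satisfying input of every uniquely satisfiable circuit. By \cite{VV}, this implies ${\rm NP}={\rm RP}$.

Finally, all functions in \eqref{fiber} are locally congruent. So $f_\chi$ is rigid if and only if it is conjugate phase retrievable.
\end{proof}

It remains to prove the two lemmas.

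\begin{proof}[Proof of Lemma \ref{block.lem}]
Call an open ball a \emph{patch} if each shift is either identically zero or nowhere zero on it. Every nonempty open set contains a patch. The set of indices of the nonzero shifts on a patch, if nonempty, is called a \emph{window}. Integer translates of windows are windows, and two indices overlap exactly when they lie in a common window. By local linear independence,
\begin{equation}\label{vanish}
\text{a function that vanishes on a patch has zero coefficients on its window.}
\end{equation}

We use the maximum norm on $\Z^n$. Let the integer $\rho\ge1$ bound the diameters of all windows. By connectedness there is an integer $R$ such that any two neighbors are joined by a path in the overlap graph that stays within distance $R$ of both. Take $M$ large in terms of $\rho$ and $R$. Let $Q=\{0,\dots,M-1\}^n$, and let $o$ be a point of $Q$ nearest to its center.

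\medskip
{\bf Step 1: the support of $\psi$.}
Let $Z_0$ be the set of $k\in\Z^n$ having at least two coordinates whose residues modulo $M$ lie outside $[\rho,M-1-\rho]$. Let $Z\supset Z_0$ be the union of all windows that meet $Z_0$, and put $A=Q\setminus Z$. Every point of $Z$ has at least two coordinates with residues outside $[2\rho,M-1-2\rho]$.

Each $k\in A$ lies in a window contained in $Q$. Indeed, at most one coordinate of $k$ lies outside $[\rho,M-1-\rho]$. Translate any window so that $k$ becomes a point of it with the largest value of that coordinate if it is near $M-1$, and with the smallest value if it is near $0$.

Call two points of $A$ \emph{linked} if they lie in a common window contained in $Q$. Put $R'=R+2\rho$. By the choice of $R$, all lattice points of the core $[R',M-1-R']^n$ belong to one component $A^*$ of this relation. We claim that, for $p\ne q$,
\begin{equation}\label{contact}
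A^*+Mp\ \text{ and }\ A^*+Mq\ \text{ contain overlapping points}\iff p,q\text{ are neighbors}.
\end{equation}

If two such points overlap, then $p$ and $q$ differ by at most $1$ in each coordinate. They differ in only one coordinate, since otherwise the points would belong to $Z_0$.

For the converse, fix a coordinate $i$. Join $o$ to $o+Me_i$ by a path in the overlap graph within distance $R$ of the segment between them. This path has an edge $jk$ with $j\in Q$ and $k\in Q+Me_i$. Let $K$ be a window containing $j$ and $k$. Let $u,u'\in K$ have the largest and the smallest $i$-th coordinate, and put $e=u-u'$. The $i$-th coordinate of $e$ is positive.

For $0\le s<R'$, the window $K-u+j-se$ contains $j-se$ and $j-(s+1)e$. Its $i$-th coordinates do not exceed that of $j$, and its other coordinates are within a distance from those of $o$ that is bounded independently of $M$. For large $M$, these windows therefore lie in $A$, and $j-R'e$ lies in the core. Hence $j\in A^*$. The windows $K-u'+k+se$ show in the same way that $k\in A^*+Me_i$. This proves \eqref{contact}.

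\medskip
{\bf Step 2: the coefficients of $\psi$.}
Choose windows $K_1,\dots,K_t\subset Q$, with patches $B_1,\dots,B_t$, such that the sets $E_s=K_s\setminus Z$ have union $A^*$ and each $E_s$ meets $\{o\}\cup E_1\cup\dots\cup E_{s-1}$. Put $a_k=0$ outside $A^*$ and $a_o=1$. We define nonzero real numbers $a_k$ on $E_1,E_2,\dots$ in turn.

Let $J$ be the set of indices in $E_s$ that have not been treated, and suppose that $J\ne\emptyset$. Put $h=\sum_{k\in E_s\setminus J}a_k\phi_k$. The $\#J+1$ functions $h$ and $\phi_j$, $j\in J$, are linearly independent on every open subset of $B_s$.

If $N$ continuous functions have this property, their collocation determinant is nonzero on a dense open subset of $B_s^N$. This follows by induction, on expanding along the last point. Hence there is a set $X_s\subset B_s$ of $\#J$ points such that all maximal minors of the system
\begin{equation}\label{zeros}
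y_0h(x)+\sum_{j\in J}y_j\phi_j(x)=0,\qquad x\in X_s,
\end{equation}
are nonzero. Its solutions are the multiples of a single real vector $(1,(a_j)_{j\in J})$ without zero entries. This defines $a_j$ on $J$.

The resulting function $\psi$ vanishes on each $X_s$. Since $K_s\subset Q$, all $\psi_p$ with $p\ne0$ vanish on the whole of $B_s$.

\medskip
{\bf Step 3: the solutions.}
Let $g=\sum d_k\phi_k$ satisfy $|g|=|f|$. The coefficients of $f$ vanish on $Z$, which is a union of windows. So $f$ and $g$ vanish on the corresponding patches, and $d_k=0$ on $Z$ by \eqref{vanish}. A point $k\in A\setminus A^*$ lies in a window that is contained in $Q$ and disjoint from $A^*$. For the same reason, $d_k=0$.

Next, $f$ vanishes on each $X_s$, and so does $g$. Induction on $s$ in \eqref{zeros} gives $d_k=d_oa_k$ on $A^*$. The same argument applies to every translate $Q+Mp$. Hence $g=\sum_pw_p\psi_p$.

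On $B_1+Mp$ only $\psi_p$ is not identically zero, so $|w_p|=|z_p|$. Let $p,q$ be neighbors. By \eqref{contact}, some window meets both $A^*+Mp$ and $A^*+Mq$. It meets no third translate of $A^*$, because the neighbor graph has no triangles. On its patch, $\psi_p$ and $\psi_q$ have nowhere dense zero sets by \eqref{vanish}. Comparing $|g|^2$ and $|f|^2$ at a point where $\psi_p\psi_q\ne0$ completes the proof of \eqref{grid}.

Conversely, \eqref{grid} and \eqref{contact} imply \eqref{gram}, and hence $|g|=|f|$.
\end{proof}

\begin{example}
Under \eqref{assump}, Theorem \ref{projection.thm} always fails without the hypothesis on holes. Let $a=e^{i\alpha}$ and $b=e^{i\beta}$, with $\alpha,\beta,\pi$ rationally independent. Place $z_p=1,a,ab,b$ around a unit square, and $z_p=0$ elsewhere. A real projection of $f=\sum z_p\psi_p$ loses at most one of the four blocks, so its graph is connected. Yet the values $1,a,a\bar b,\bar b$ give an incongruent function $g\sim f$.
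\end{example}

\begin{proof}[Proof of Lemma \ref{color.lem}]
{\bf Step 1: planar constraints.}
Encode the labels of $T$ by binary words of a fixed positive length, and place that many Boolean variables on each edge of the square grid. In every square draw the same circuit of NOR gates. It reads all variables on the four sides and tests whether they form a tile. Its output is required to be true. In the finite case, start instead from the given circuit, written with NOR gates.

Crossings of wires are removed in the standard way \cite{McColl}. The equivalence $x\odot y$ is computed by the planar circuit $\mathrm{NOR}(\mathrm{NOR}(x,u),\mathrm{NOR}(u,y))$, where $u=\mathrm{NOR}(x,y)$. With $s=x\odot y$, the outputs $x\odot s=y$ and $s\odot y=x$ exchange the two wires.

Write $\mathrm{NAE}$ for the constraint that three variables are not all equal. The relation $z=\mathrm{NOR}(x,y)$ is equivalent to
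\[
\mathrm{NAE}(x,y,z),\qquad\mathrm{NAE}(x,z,\top),\qquad\mathrm{NAE}(y,z,\top),
\]
where each $\top$ is a new variable required to be true. These constraints can be drawn in a disc with $x,y,z$ on its boundary.

We obtain a connected plane graph $H$ whose edges join variables to NAE constraints, with some variables required to be true. Since the inputs determine all gates, its solutions correspond bijectively to the tilings, or to the satisfying inputs. In the tiling case $H$ is connected and periodic, so its faces are bounded.

\medskip
{\bf Step 2: three rules.}
Say that a vertex has \emph{type} $t\in\Z_3$ if the color $t$ is forbidden at it. Its color is then $t+\beta$ with a \emph{bit} $\beta=\pm1$, where $+1$ means true. The following rules are immediate.
\begin{itemize}
\item[(a)] An edge with ends of the same type is properly colored exactly when their bits are opposite.
\item[(b)] Three vertices of distinct types have distinct colors exactly when their bits are equal.
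\item[(c)] Three vertices of distinct types never all have the same color. So a vertex adjacent to just these three can be colored exactly when their bits are not all equal, and then in only one way.
\end{itemize}

Give each variable of $H$ the type $0$, and leave the constraints without type. Number the three edges at each constraint by $t=0,1,2$. Replace edge $t$ by a path from the variable to the constraint. The vertices of this path before the constraint, starting with the variable, have types
\[
0,0,1,1\quad\text{if }t=1,\qquad\qquad 0,0,1,1,t\quad\text{if }t\ne1 .
\]
On each edge of the path whose ends have two different types, erect a triangle on the left side, with its apex of the third type. By (a) and (b), the last typed vertex has the same bit as the variable, and all other colors on the path are determined. By (c), the constraint vertex enforces NAE.

\medskip
{\bf Step 3: enforcing the types.}
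In each face of $H$ place a long \emph{palette}. This is a strip of triangles with vertices $y_1,y_2,\dots$, in which $y_i$ is joined to $y_{i+1}$ and $y_{i+2}$. Give $y_i$ the label $i$ modulo $3$. Every coloring of a palette is a permutation of its labels. Now add the following edges.
\begin{itemize}
\item Join every typed vertex of each path, including the apexes, to a palette vertex in the face on the left whose label is that type.
\item On each path, join both ends of the edge of types $0,0$ to one vertex of label $0$ in the palette on the right. Do the same for the edge of types $1,1$ with label $1$.
\item Join each variable required to be true to a palette vertex of label $2$ in an adjacent face.
\end{itemize}
The even-numbered vertices of a palette lie in order along one side, and their labels run cyclically through $\Z_3$. So these edges can be drawn without crossings, in the order in which they occur around the face. In the tiling case we make all choices periodically.

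Consider a coloring of the resulting graph and one of its paths. Let the left palette be colored by the permutation $\pi$. The ends of the edge of types $0,0$ use the two colors other than $\pi(0)$, so their common neighbor on the right has color $\pi(0)$. The same holds for label $1$. Thus the right palette is also colored by $\pi$.

It follows that all palettes use the same permutation, which we normalize to be the identity. Then all types are enforced, and the variables required to be true have bit $+1$. By Step 2, the normalized colorings correspond bijectively to the solutions of $H$. All steps are effective, and they take polynomial time in the finite case.
\end{proof}

\subsection{Undecidability in one variable}
For a univariate generator with gaps in its support, the modulus can constrain the coefficients without determining them locally. The remaining continuous freedom can store the tape of a machine.

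\begin{theorem}\label{line.thm}
There is a real compactly supported $\phi\in C^\infty(\R)$, with linearly independent shifts, for which no algorithm decides whether a function in $\mathcal S(\phi)$ with periodic coefficients in $\Q+i\Q$ is conjugate phase retrievable.
\end{theorem}

We use Hooper's theorem \cite{Hooper}: no algorithm decides whether a Turing machine runs forever from some configuration, where arbitrary infinite tapes are allowed. Split the tape at the head into two infinite stacks. The same statement then holds for machines with finitely many transitions, each of which changes the state and pushes or pops one specified symbol on one stack. The encoding of stacks by affine maps below goes back to \cite{Moore}.

\begin{proof}
A \emph{program} acts on finitely many registers and is a periodic sequence of instructions indexed by $\Z$. An instruction loads arbitrary new values into specified registers, keeps the others, and imposes one equation. A \emph{run} is a two-sided sequence of register values that obeys all instructions. In Steps 1 and 2, each register ranges over $\{0,1\}$ or over $\T$, and the equations are affine with rational coefficients.

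\medskip
{\bf Step 1: simulating a machine.}
The average of two unimodular registers ranges over the closed unit disc. So we may use disc variables and constraints $|\ell|\le1$, where $\ell$ is an affine expression.

Name the states by distinct rationals in $[0,1]$ and the stack symbols by $3,6,\dots,3s$. Put $B=3s+1$. The maps $\tau_a(x)=(x+a)/B$ are injective and send the disc to disjoint subsets of itself. Represent a configuration by disc variables $(q,x,y)$, and the next one by $(q',x',y')$. Each transition becomes four affine equations $\ell=0$. For example, pushing $a$ on the first stack is
\[
q=q_0,\qquad q'=q_1,\qquad x'=\tau_a(x),\qquad y'=y,
\]
and popping $a$ uses $x=\tau_a(x')$ instead. Scale each $\ell$ so that $|\ell|\le1$ on the polydisc.

One period of the program first loads $(q',x',y')$. For each transition in turn, it loads a bit $b$ and requires $|\ell+b|\le1$ and $|\ell-b|\le1$ for the four expressions. This is vacuous if $b=0$ and forces $\ell=0$ if $b=1$. It requires these bits to have sum $1$, keeping the partial sums as bits. Finally it copies $(q',x',y')$ into $(q,x,y)$. The number of registers is independent of the machine.

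This program has a run if and only if the machine has an infinite computation. Indeed, an infinite computation gives a two-sided one by compactness, and we encode a stack $a_1a_2\dots$ by $\sum a_jB^{-j}$. Conversely, a run selects a sequence of transitions from time $0$ on. By induction on the nesting of pushes and pops, and since the $\tau_a$ are injective with disjoint images, each pop that matches an earlier push removes the same symbol. The unmatched pops prescribe suitable initial stacks.

\medskip
{\bf Step 2: adding a known run.}
Add a bit $\sigma$ that is never reloaded. Replace every equation $E=0$ by $E=\sigma E_1$, where $E_1$ is the value of $E$ when all registers equal $1$. After each original load of a bit $b$ or of a unimodular number $z$, load auxiliary registers of the same kind and require, respectively,
\[
b+b'=1+\sigma,\qquad z+z'+z''=3\sigma .
\]
For $\sigma=0$ these extra equations can always be solved, and we have the original program. For $\sigma=1$ they force all registers to equal $1$, which is a run. This constant run is therefore the only run exactly when the machine has no infinite computation.

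\medskip
{\bf Step 3: removing bits and constants.}
Add unimodular registers $e,\zeta,\zeta'$ that are never reloaded and satisfy $5\zeta+5\zeta'=6e$. A unique rotation or reflection of $\C$ brings them to
\[
e=i,\qquad\zeta=(4+3i)/5,\qquad\zeta'=(-4+3i)/5 .
\]
Replace the constant $1$ by $\frac58(\zeta-\zeta')$. Replace each bit by $\frac58(\beta-\zeta')$, where $\beta,\beta'$ are unimodular registers with $5\beta+5\beta'=6e$.

The new program has a fixed number $w$ of registers, all unimodular. Its runs $(z_{t,j})$ are defined by
\begin{equation}\label{program}
z_{t,j}=z_{t-1,j}\quad(j\in R_t),\qquad\sum_{j=1}^w\lambda_{t,j}z_{t,j}=0,
\end{equation}
where $R_t\subset\{1,\dots,w\}$ and $\lambda_t\in\Q^w$ are periodic in $t$. It has a known constant run with values in $\Q+i\Q$. Up to congruence, this is the only run exactly when the machine has no infinite computation.

\medskip
{\bf Step 4: the generator.}
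Put $P=2^{3w+2}$. Encode a run by a coefficient sequence $c$ as follows. At the positions $Pt+2^\nu$, $1\le\nu\le3w$, place in a fixed order the numbers
\[
z_{t,j},\qquad x_{t,j}=\lambda_{t,j}z_{t,j},\qquad y_{t,j}=\mathbf 1_{R_t}(j)z_{t,j},\qquad 1\le j\le w.
\]
Put $c_k=0$ elsewhere. Let $E_1,\dots,E_r\subset\Z$ be the set $\{0\}$ and the sets of positions of
\[
\{z_{-1,j},y_{0,j}\},\quad\{y_{0,j},z_{0,j}\},\quad\{z_{0,j},x_{0,j}\}\quad(1\le j\le w),\qquad\{x_{0,1},\dots,x_{0,w}\}.
\]
Choose nonzero smooth real functions $b_1,\dots,b_r$ with disjoint supports in $(0,1)$, and define
\[
\phi(x)=\sum_{l=1}^r\sum_{e\in E_l}b_l(x+e).
\]
This generator does not depend on the machine. For $g=\sum d_k\phi_k$ and $0<x<1$,
\[
g(x+k)=\sum_lb_l(x)\sum_{e\in E_l}d_{k+e}.
\]
So the shifts are linearly independent, and knowing $|g|$ is the same as knowing all the numbers $|\sum_{e\in E_l}d_{k+e}|$.

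Let $f$ encode a run, and compare these numbers for $f$ and $g$. The set $\{0\}$ gives $|d_k|=|c_k|$. The differences $2^\nu-2^\mu$, $\nu\ne\mu$, are nonzero and distinct modulo $P$. Hence, for $k\notin P\Z$, the set $k+E_l$ contains at most one of the positions $Pt+2^\nu$ and gives no further condition.

For $k\in P\Z$, observe that if $|u|=1$ and $\lambda\in\R$, then $|v|=|\lambda|$ and $|u+v|=|1+\lambda|$ force $v=\lambda u$. So the listed pairs impose the definitions of $x_{t,j}$ and $y_{t,j}$ and the first condition in \eqref{program}. The last set imposes the second condition.

Thus the solutions of $|g|=|f|$ are exactly the encodings of runs. The encoding of the known run is periodic with values in $\Q+i\Q$. It is conjugate phase retrievable if and only if the machine has no infinite computation, and Hooper's theorem completes the proof.
\end{proof}

\end{document}
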